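# A look-ahead inertial method for the multiple-set split feasibility problem, with a sharp threshold for the inertia

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an inertial viscosity method for consistent multiple-set split feasibility problems in Hilbert spaces. The sets are sublevel sets of convex functions whose subdifferentials are bounded on bounded sets. Taddele, Kumam and Gebrie proved strong convergence when the inertial term is negligible compared with the viscosity weight $\alpha_n$. We remove this restriction by evaluating their self-adaptive correction at a look-ahead point and rescaling it. Every inertial sequence $0\le\theta_n\le\theta<1$ then becomes admissible, with the full range of relaxation parameters and without the operator norm.

The inertia may also tend to one. Put $t_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots$, and assume that $\alpha_n\to0$ and that $\alpha_nt_n^2$ has a finite limit $k$. For a viscosity map with contraction constant $\gamma$ and an explicit look-ahead, we prove strong convergence if $\sum\alpha_nt_n=\infty$ and $2k(1-\sqrt{1-\gamma^2})<1$. For positive $\theta_n$, examples show that the first condition is necessary and that the constant in the second is sharp.

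**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** Multiple-set split feasibility problem; Half-space relaxation; Inertial extrapolation; Viscosity approximation; Self-adaptive stepsize

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, and let $A:H_1\to H_2$ be a bounded linear operator with adjoint $A^*$.

Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Byrne's CQ algorithm [2] solves it using the projections onto $C$ and $Q$ and a stepsize depending on $\|A\|$. Yang [3] replaced the two sets by half-spaces containing them. López et al. [4] found a stepsize that does not involve $\|A\|$.

The multiple-set split feasibility problem (MSSFP) of Censor et al. [5] asks for a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^NC_i:\ Ax\in\bigcap_{j=1}^MQ_j\Big\}.$$

Our standing assumptions are that $\Omega\ne\emptyset$ and that

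$$C_i=\{x\in H_1:c_i(x)\le0\},\qquad Q_j=\{y\in H_2:q_j(y)\le0\},$$

where $c_i$ and $q_j$ are real-valued convex functions, subdifferentiable everywhere, whose subdifferentials are bounded on bounded sets. At an iterate $x_n$ we choose $\xi_{i,n}\in\partial c_i(x_n)$ and $\varepsilon_{j,n}\in\partial q_j(Ax_n)$, and form

$$\begin{aligned}C_{i,n}&=\{x:c_i(x_n)+\langle\xi_{i,n},x-x_n\rangle\le0\}\supset C_i,\\ Q_{j,n}&=\{y:q_j(Ax_n)+\langle\varepsilon_{j,n},y-Ax_n\rangle\le0\}\supset Q_j.\end{aligned}\tag{1}$$

From these sets Taddele, Kumam and Gebrie [6] built a self-adaptive correction $S_n$, recalled in Section 3. They combined it with inertia and with Moudafi's viscosity step [7] for a contraction $V$:

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad z_n=y_n-S_n(y_n),\qquad x_{n+1}=\alpha_nV(y_n)+(1-\alpha_n)z_n.\tag{2}$$

Their Theorem 3.2 gives strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0\le\theta_n\le\theta<1$ and

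$$\theta_n\|x_n-x_{n-1}\|=o(\alpha_n).\tag{3}$$

Condition (3) is common in this subject; see, for example, [8]. It makes the inertia a negligible error, and it is normally enforced by reducing $\theta_n$ during the run. The experiments in [6] use constant values of $\theta_n$, for which (3) is not guaranteed. In fact, with the parameters of their second experiment, iteration (2) can diverge on the real line (Example 4.1).

Several ways of avoiding such conditions are known. One can extrapolate only at every second step [9], or keep the inertia small, as in [10] and in the strongly convergent method of [11]. One can also trade inertia against relaxation, which gives weak convergence for general monotone or nonexpansive operators [12–14]. Strong convergence for inertial methods with Tikhonov regularization is obtained in [15–17]; the papers [15, 16] allow momentum of Nesterov type. These Tikhonov results concern gradients of fixed convex functions or fixed monotone operators, and they select the solution of least norm. They do not cover the correction $S_n$, which changes with $n$ and need not be monotone, or a general contraction $V$.

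We change only the middle step of (2), to

$$z_n=y_n-\frac1{\tau_n}S_n\big(x_n+\tau_n(y_n-x_n)\big),\qquad\tau_n\ge1.\tag{4}$$

This needs no further subgradients or projections, and $\tau_n=1$ gives (2). The results are expressed through

$$t_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots,\qquad \kappa(\gamma)=\frac1{2\big(1-\sqrt{1-\gamma^2}\big)},\tag{5}$$

where $\gamma$ is the contraction constant of $V$ and $\kappa(0)=\infty$. We keep the conditions of [6] on the weights and relaxation parameters in $S_n$, and we assume $\alpha_n\to0$.

* **Bounded inertia.** If $0\le\theta_n\le\theta<1$ and $\sum\alpha_n=\infty$, any constant $\tau>1/(1-\theta)$ gives strong convergence without (3). No constant $\tau<1/(1-\theta)$ does so for all relaxation parameters.
* **Inertia close to one.** Let $0\le\theta_n\le1$, $t_n<\infty$, $\tau_n=2t_n-1$ and $\alpha_nt_n^2\to k<\infty$. Strong convergence holds if $\sum\alpha_nt_n=\infty$ and $k<\kappa(\gamma)$. No monotonicity of $\theta_n$ is required, and $\{\alpha_n\}$ may be summable.
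* **Sharpness.** In the same setting with all $\theta_n>0$, convergence can fail whenever $\sum\alpha_nt_n<\infty$ or $k>\kappa(\gamma)$. The counterexamples have no effective constraints, so a different stepsize in $S_n$ cannot enlarge the range.

Several ingredients come from earlier work. The sequence $t_n$ was used by Attouch and Cabot [18]. Step (4) is a Mann step with two extrapolation parameters, as in [14], although here one of them may be unbounded. Polyak-type steps that take the momentum into account appear in [19, 20], and the convexity inequality in Claim 4 below is familiar from the analysis of the heavy-ball method [21]. Damping thresholds for non-potential operators were studied by Attouch and Maingé [22], and the quadratic form in Claim 2 is of the kind used for the circle criterion [23]. To our knowledge, strong convergence of a relaxed self-adaptive method up to the threshold $\kappa(\gamma)$ is new.

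## 2 Preliminary

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. It is nonexpansive, and $\langle x-P_Cx,z-P_Cx\rangle\le0$ for $z\in C$; see [24]. Hence

$$\langle x-P_Cx,x-z\rangle\ge\|x-P_Cx\|^2,\qquad z\in C.\tag{6}$$

An everywhere subdifferentiable function is a supremum of continuous affine functions. Thus the $c_i$ and $q_j\circ A$, which we call the *constraint functions*, are weakly lower semicontinuous. In particular $\Omega$ is closed and convex, and for every contraction $V$ the map $P_\Omega V$ has exactly one fixed point $\bar x$.

The first lemma is a form of Xu's lemma [25].

**Lemma 2.1** *Let $s_n,r_n$ be real numbers with $\limsup r_n<\infty$, and let $b_n\in[0,1]$ with $\sum b_n=\infty$. If $s_{n+1}\le(1-b_n)s_n+b_nr_n$ for all large $n$, then $\limsup s_n\le\limsup r_n$.*

*Proof* If $r>\limsup r_n$, then $(s_{n+1}-r)_+\le(1-b_n)(s_n-r)_+$ for large $n$. Hence $(s_n-r)_+\to0$. □

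**Lemma 2.2** *Let $\theta_n\ge0$, $\tau_n\ge1$ and $\eta>0$ satisfy $\tau_{n-1}-1\ge\theta_n(\tau_n+\eta)$ for $n\ge2$. Then the numbers $t_n$ in (5) are finite. Moreover, with $\sigma_n=\tau_n-t_n$,*

$$t_{n-1}=1+\theta_nt_n,\qquad \sigma_n\ge\eta(t_n-1),\qquad\sigma_{n-1}\ge\theta_n(\sigma_n+\eta).$$

*Conversely, if the $t_n$ are finite, then $\tau_n=2t_n-1$ satisfies the hypothesis with $\eta=1$.*

*Proof* The hypothesis reads $\tau_n-1\ge(1+\eta)\theta_{n+1}+\theta_{n+1}(\tau_{n+1}-1)$. Iterating gives $\tau_n-1\ge(1+\eta)(t_n-1)$, which proves finiteness and the second relation. The first relation follows from (5), and subtracting it from the hypothesis gives the third. For $\tau_n=2t_n-1$ we have $\tau_{n-1}-1=2\theta_nt_n=\theta_n(\tau_n+1)$. □

## 3 Main result

We first recall the correction of [6]. Let the sets (1) be formed at $x_n$, and let $w\in H_1$.

1. Choose $i$ maximizing $\|w-P_{C_{i,n}}w\|$, and put
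$$g_n(w)=\tfrac12\|w-P_{C_{i,n}}w\|^2,\qquad\nabla g_n(w)=w-P_{C_{i,n}}w.$$
2. For each $j$, put
$$f_{j,n}(w)=\tfrac12\|(I-P_{Q_{j,n}})Aw\|^2,\qquad\nabla f_{j,n}(w)=A^*(I-P_{Q_{j,n}})Aw.$$
3. With $d_{j,n}(w)=\max\{1,\|\nabla g_n(w)+\nabla f_{j,n}(w)\|\}$, define
$$S_n(w)=\rho_n\sum_{j=1}^M\delta_{j,n}\frac{g_n(w)+f_{j,n}(w)}{d_{j,n}(w)^2}\big(\nabla g_n(w)+\nabla f_{j,n}(w)\big).$$

---

**Algorithm 1** (Look-ahead inertial viscosity method)

Take $x_0,x_1\in H_1$ and a contraction $V:H_1\to H_1$ with constant $\gamma\in[0,1)$. For $n\ge1$, form the sets (1) at $x_n$ and compute

$$\begin{cases}y_n=x_n+\theta_n(x_n-x_{n-1})+e_n,\\ w_n=x_n+\tau_n(y_n-x_n),\\ z_n=y_n-\tau_n^{-1}S_n(w_n),\\ x_{n+1}=\alpha_nV(y_n)+(1-\alpha_n)z_n.\end{cases}$$

---

**Remark 3.1** The vectors $e_n\in H_1$ are optional perturbations. An inertial term satisfying (3) can be placed entirely in $e_n$. Taking $\theta_n\equiv0$ and $\tau_n\equiv1$, so that $t_n\equiv1$, the following theorem then gives [6, Theorem 3.2].

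**Theorem 3.2** *Under the standing assumptions, suppose that:*

(C1) *$\delta_{j,n}\ge0$, $\sum_j\delta_{j,n}=1$, and $\liminf_n\delta_{j,n}>0$ for every $j$;*

(C2) *$0<\alpha_n<1$, $\alpha_n\to0$, $\sum\alpha_nt_n=\infty$ and $\|e_n\|=o(\alpha_n)$;*

(C3) *$0\le\theta_n\le1$, $\tau_n\ge1$, and $\tau_{n-1}-1\ge\theta_n(\tau_n+\eta)$ for some $\eta>0$ and all $n\ge2$;*

(C4) *$0<\rho_n<4$ and $\liminf\rho_n(4-\rho_n)>0$;*

(C5) *the limit $k=\lim\alpha_nt_n^2$ exists, and either*

&emsp;(a) *$k=0$ and $\sup\tau_n/t_n<\infty$, or*

&emsp;(b) *$0<k<\kappa(\gamma)$ and $\tau_n=2t_n-1$.*

*Then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to the point $\bar x=P_\Omega V(\bar x)$.*

*Proof* Translating $H_1$ by $\bar x$ and $H_2$ by $A\bar x$, we may assume $\bar x=0$. Put $u=V(0)$ and $u_n=V(y_n)-u$. Then

$$\langle u,z\rangle\le0\quad(z\in\Omega),\qquad\|u_n\|\le\gamma\|y_n\|.\tag{7}$$

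We use the notation

$$\beta_n=\alpha_nt_n,\qquad\Delta_n=x_n-x_{n-1},\qquad v_n=t_n\theta_n\Delta_n=(t_{n-1}-1)\Delta_n,\qquad\sigma_n=\tau_n-t_n.$$

Since $\beta_n^2=\alpha_n\cdot\alpha_nt_n^2$, we have $\beta_n\to0$. In both cases $1\le\tau_n/t_n=O(1)$. Asymptotic inequalities are asserted for large $n$, and boundedness of the iterates is not used before Claim 3.

Write $S_n$ for $S_n(w_n)$, and set

$$D_n=\sum_{j=1}^M\delta_{j,n}\frac{(g_n(w_n)+f_{j,n}(w_n))^2}{d_{j,n}(w_n)^2}.$$

By (6),

$$\langle\nabla g_n(w_n)+\nabla f_{j,n}(w_n),w_n\rangle\ge2\big(g_n(w_n)+f_{j,n}(w_n)\big),$$

so $\langle S_n,w_n\rangle\ge2\rho_nD_n$. Convexity of the squared norm gives $\|S_n\|^2\le\rho_n^2D_n$. Thus, as in [6],

$$\|w_n-S_n\|^2\le\|w_n\|^2-\rho_n(4-\rho_n)D_n,\qquad\|S_n\|^2\le16D_n.\tag{8}$$

For $d\in H_1$, define

$$\Phi_n(d)=\|x_n+t_nd\|^2+t_n\sigma_n\|d\|^2=\frac{\sigma_n}{\tau_n}\|x_n\|^2+\frac{t_n}{\tau_n}\|x_n+\tau_nd\|^2.\tag{9}$$

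The second form explains the look-ahead: it depends on $d$ only through the point $x_n+\tau_nd$, which is the point we correct. For $n\ge2$, let

$$E_n=\Phi_{n-1}(\Delta_n)=\|x_n+v_n\|^2+t_{n-1}\sigma_{n-1}\|\Delta_n\|^2,$$

$$G_n=E_n-\Phi_n(\theta_n\Delta_n)=(t_{n-1}\sigma_{n-1}-\theta_n^2t_n\sigma_n)\|\Delta_n\|^2.$$

Lemma 2.2 gives $t_{n-1}\sigma_{n-1}\ge\theta_n^2t_n(\sigma_n+\eta)$ and $\sigma_n+\eta\ge\eta t_n$. Therefore

$$G_n\ge\frac{\eta\|v_n\|^2}{t_n},\qquad E_n\ge\|x_n+v_n\|^2+\eta\|v_n\|^2.\tag{10}$$

Put $R_n=\sqrt{1+E_n}$. By (7), (8) and (10), the vectors $x_n,v_n,y_n,w_n,S_n,z_n,u_n$ all have norm $O(R_n)$.

**Claim 1:** There is $c_0>0$ such that

$$E_{n+1}\le E_n-G_n-c_0D_n+2\beta_n\Big\langle x_n+\frac{\tau_n}{t_n}v_n,\ u+u_n-x_n-\frac{v_n}{t_n}\Big\rangle+o(\beta_n)R_n^2.\tag{11}$$

Let $\hat w_n=x_n+(\tau_n/t_n)v_n$. Then $w_n-\hat w_n=\tau_ne_n$ has norm $o(\beta_n)$. By (9),

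$$E_{n+1}-(E_n-G_n)=\frac{t_n}{\tau_n}\big(\|x_n+\tau_n\Delta_{n+1}\|^2-\|\hat w_n\|^2\big).$$

The algorithm gives

$$x_n+\tau_n\Delta_{n+1}=w_n-S_n+\tau_n\alpha_n(u+u_n-z_n).$$

Expanding the square and using (8), we get

$$E_{n+1}\le E_n-G_n-\frac{t_n}{\tau_n}\rho_n(4-\rho_n)D_n+2\beta_n\langle w_n-S_n,u+u_n-z_n\rangle+o(\beta_n)R_n^2.$$

Here $z_n=x_n+v_n/t_n+e_n-S_n/\tau_n$. The terms of the inner product containing $e_n$ contribute $o(\beta_n)R_n^2$. Those containing $S_n$ contribute $O(\beta_nR_n\sqrt{D_n})$, which is at most $\epsilon D_n+O(\beta_n^2)R_n^2$ for any fixed $\epsilon>0$. Now (C4) gives (11).

**Claim 2:** There are $\lambda\ge0$ and $c>0$ such that the quantities

$$L_n=E_n+\lambda\|x_n\|^2,\qquad F_n=L_n-4k\langle u,x_n\rangle$$

satisfy

$$F_{n+1}\le F_n-c\beta_nL_n-c\Big(D_n+\frac{\|v_n\|^2}{t_n}\Big)+2\beta_n\langle u,x_n\rangle+o(\beta_n).\tag{12}$$

In both cases we use $\|u_n\|\le\gamma\|x_n\|+\|v_n\|/t_n+\|e_n\|$.

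*Case* (a). Take $\lambda=0$, so that $F_n=L_n=E_n$. The terms involving $v_n$ in the inner product in (11), including those arising from the bound on $u_n$, contribute

$$O(\beta_n\|v_n\|R_n)\le\frac{\eta\|v_n\|^2}{2t_n}+O(\beta_n^2t_n)R_n^2.$$

Since $\beta_nt_n\to0$, it follows from (10) that

$$E_{n+1}\le E_n-\tfrac12G_n-c_0D_n-2(1-\gamma)\beta_n\|x_n\|^2+2\beta_n\langle u,x_n\rangle+o(\beta_n)R_n^2.$$

Also,

$$E_n=G_n+\|x_n+v_n\|^2+\frac{\sigma_n}{t_n}\|v_n\|^2\le2\|x_n\|^2+O(t_n)G_n.$$

Hence $(1-\gamma)\beta_nE_n\le2(1-\gamma)\beta_n\|x_n\|^2+G_n/4$ for large $n$. Substitute this, apply (10) to the remaining $G_n/4$, and absorb $o(\beta_n)E_n$. This proves (12).

*Case* (b). Now $t_n\to\infty$, $\beta_n=(k+o(1))/t_n$, $\alpha_n=O(t_n^{-2})$ and $\sigma_n=t_n-1$. Direct substitution gives, for large $n$,

$$G_n=t_n\theta_n(1+\theta_n)\|\Delta_n\|^2\ge\frac{2\|v_n\|^2}{t_n},\qquad E_n=\|x_n+v_n\|^2+\frac{t_{n-1}}{t_{n-1}-1}\|v_n\|^2.\tag{13}$$

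Put $p_n=x_n+2v_n$. Then (11) yields

$$E_{n+1}\le E_n-c_0D_n+\frac2{t_n}\Big(-\|v_n\|^2+k\langle p_n,u-x_n\rangle+k\gamma\|p_n\|\|x_n\|\Big)+o(\beta_n)R_n^2.$$

Furthermore,

$$\Delta_{n+1}=\frac{v_n}{t_n}+e_n-\frac{S_n}{\tau_n}+\alpha_n(V(y_n)-z_n).$$

Thus $\|\Delta_{n+1}\|=O(R_n/t_n)$ and $\|\Delta_{n+1}-v_n/t_n\|=O(\sqrt{D_n}/t_n+R_n/t_n^2)$. For any fixed $\lambda\ge0$, the increment of $\lambda\|x_n\|^2-4k\langle u,x_n\rangle$ is therefore at most

$$\frac{2\lambda}{t_n}\langle x_n,v_n\rangle-\frac{4k}{t_n}\langle u,v_n\rangle+\frac{c_0}2D_n+O(t_n^{-2})R_n^2.$$

When we add the two estimates, the terms in $\langle u,v_n\rangle$ cancel. Writing $\lambda=(\mu^2-1)/2$ with $\mu\ge1$, and $v_n=(p_n-x_n)/2$, we obtain

$$F_{n+1}\le F_n-\frac{c_0}2D_n-\frac2{t_n}B(p_n,x_n)+2\beta_n\langle u,x_n\rangle+o(\beta_n)R_n^2,\tag{14}$$

where

$$B(p,x)=\frac14\|p\|^2+\frac{\mu^2}4\|x\|^2-\Big(\frac{1+\mu^2}4-k\Big)\langle p,x\rangle-k\gamma\|p\|\|x\|.$$

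The function $B$ dominates a positive multiple of $\|p\|^2+\|x\|^2$ provided that

$$\Big|\frac{1+\mu^2}4-k\Big|+k\gamma<\frac\mu2.$$

For $\mu\ge1$, this is equivalent to

$$2\sqrt{k(1+\gamma)}-1<\mu<1+2\sqrt{k(1-\gamma)}.$$

Such a $\mu\ge1$ exists because $k>0$ and

$$k\big(\sqrt{1+\gamma}-\sqrt{1-\gamma}\big)^2=2k\big(1-\sqrt{1-\gamma^2}\big)<1.$$

Fix this $\mu$. By (13), $B(p_n,x_n)$ dominates a positive multiple of $L_n+\|v_n\|^2$. Absorbing $o(\beta_n)E_n$ in (14) proves (12).

**Claim 3:** The sequences $\{E_n\}$, $\{F_n\}$, $\{x_n\}$, $\{v_n\}$ and $\{w_n\}$ are bounded.

By (10), for every $\epsilon>0$ there is $K_\epsilon$ with $|\langle u,x_n\rangle|\le\epsilon L_n+K_\epsilon$. Hence $L_n/2-K\le F_n\le2L_n+K$ for some $K$, and (12) gives

$$F_{n+1}\le(1-c\beta_n/4)F_n+O(\beta_n).$$

By Lemma 2.1, $\{F_n\}$ is bounded above. So $\{L_n\}$ is bounded, and the claim follows.

It follows that the chosen subgradients and the numbers $d_{j,n}(w_n)$ are bounded. By (C1), $g_n(w_n)+f_{j,n}(w_n)=O(D_n^{1/2})$ for every $j$. Thus all the distances $\operatorname{dist}(w_n,C_{i,n})$ and $\operatorname{dist}(Aw_n,Q_{j,n})$ are $O(D_n^{1/4})$.

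Let $\varphi$ be a constraint function, and let $\zeta_n$ be its chosen subgradient at $x_n$, namely $\xi_{i,n}$ or $A^*\varepsilon_{j,n}$. From (1),

$$\varphi(x_n)+\langle\zeta_n,w_n-x_n\rangle\le O(D_n^{1/4}).$$

Since $\tau_ne_n\to0$, for every $\epsilon>0$ there is $K_\epsilon$ such that, for large $n$,

$$\varphi(x_n)+\tau_n\theta_n\langle\zeta_n,\Delta_n\rangle\le\epsilon+K_\epsilon D_n.\tag{15}$$

**Claim 4:** $E_n\to0$.

*Case* (a). Let $\phi$ be the maximum of $0$ and the constraint functions, and fix a closed ball containing the iterates. For every $\epsilon>0$ there is $\Lambda>0$ such that

$$\langle u,x\rangle\le\epsilon+\Lambda\phi(x)\quad\text{on this ball}.\tag{16}$$

Otherwise there would be a bounded sequence along which $\phi\to0$ and $\langle u,\cdot\rangle\ge\epsilon$. Any weak cluster point would lie in $\Omega$ and contradict (7).

We have $\tau_n\theta_n\|\Delta_n\|=O(\|v_n\|)$. Combine (16) with (15), applied with $\epsilon/(2\Lambda)$ in place of $\epsilon$, and use Young's inequality. This gives a constant $K'_\epsilon$ such that, for large $n$,

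$$\langle u,x_n\rangle\le2\epsilon+K'_\epsilon(D_n+\|v_n\|^2).$$

Because $\beta_nt_n\to0$, we eventually have $2\beta_nK'_\epsilon\le c/t_n\le c$. Then (12) gives

$$E_{n+1}\le(1-c\beta_n)E_n+5\epsilon\beta_n.$$

Lemma 2.1 yields $\limsup E_n\le5\epsilon/c$, and $\epsilon$ was arbitrary.

*Case* (b). Here (12) no longer forces $v_n$ to be small, so we first prove asymptotic feasibility directly. By convexity,

$$\langle\zeta_n,\Delta_n\rangle\ge\varphi(x_n)-\varphi(x_{n-1}).$$

With $b_n=1/(1+\tau_n\theta_n)$, inequality (15) becomes

$$\varphi(x_n)\le(1-b_n)\varphi(x_{n-1})+b_n(\epsilon+K_\epsilon D_n).\tag{17}$$

Since $1+\tau_n\theta_n=2t_{n-1}-1-\theta_n$, we have $b_n\to0$. Since $\theta_n\le1$, we also have $b_n\ge1/(2t_n)$. Hence $\beta_n=O(b_n)$ and $\sum b_n=\infty$.

By (12) and Claim 3,

$$cD_n\le F_n-F_{n+1}+K_1b_n$$

with $K_1$ independent of $\epsilon$. For large $n$ we have $b_nK_\epsilon\le c\epsilon$. Therefore (17) shows that $s_n=\varphi(x_{n-1})+\epsilon F_n$ satisfies

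$$s_{n+1}\le(1-b_n)s_n+\epsilon b_n(F_n+1+K_1).$$

Lemma 2.1 and the boundedness of $\{F_n\}$ give $\limsup\varphi(x_n)\le K_2\epsilon$, with $K_2$ independent of $\epsilon$. Thus $\limsup\varphi(x_n)\le0$ for every constraint function. All weak cluster points of $\{x_n\}$ therefore lie in $\Omega$, and (7) gives

$$\limsup\langle u,x_n\rangle\le0.\tag{18}$$

Decrease $c$ in (12), if necessary, so that $4kc\le2$. Substituting $L_n=F_n+4k\langle u,x_n\rangle$, we get

$$F_{n+1}\le(1-c\beta_n)F_n+(2-4kc)\beta_n\langle u,x_n\rangle+o(\beta_n).$$

By (18) and Lemma 2.1, $\limsup F_n\le0$. Since $0\le E_n\le F_n+4k\langle u,x_n\rangle$, a second use of (18) proves the claim.

Finally, (10) and Claim 4 give $x_n\to0=\bar x$. □

**Remark 3.3** The algorithm uses $\tau_n$ but not $t_n$. When a constant $\tau_n$ is admissible, the future values of $\theta_n$ need not be known, and $\theta_n$ may depend on the iterates.

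**Corollary 3.4** *Assume the standing assumptions, (C1) and (C4). Let $e_n=0$, $0<\alpha_n<1$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $\{\theta_n\}$ be any sequence in $[0,\theta]$, where $\theta<1$, and let $\tau_n\equiv\tau>1/(1-\theta)$. Then $x_n\to\bar x$ strongly.*

*Proof* We have $1\le t_n\le1/(1-\theta)$, so (C2) and (C5)(a) hold. Condition (C3) holds with $\eta=\tau(1-\theta)-1$. □

Taking $N=M=1$ gives the corresponding statements for the split feasibility problem.

## 4 Examples and sharpness

In the following examples $H_1=H_2$, $A=I$, $N=M=1$, $q_1\equiv0$ and $e_n=0$. In each of them $\bar x=0$. The first shows that the bound on $\tau$ in Corollary 3.4 cannot be lowered.

**Example 4.1** Let $0<\theta<1$ and $1\le\tau<1/(1-\theta)$. Then we can choose $\rho$ with

$$\frac{4\tau(1+\theta)}{1+2\tau\theta}<\rho<4.\tag{19}$$

Use these three constants as parameters, with any $\alpha_n\in(0,1)$ tending to zero. Take $H_1=\mathbb R$, $c_1(x)=|x|$ and $V=0$.

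If $x_n$ and $x_{n-1}$ have opposite signs and $|x_n|\ge1$, then $w_n$ has the sign of $x_n$ and $|w_n|\ge1$. Hence $S_n(w_n)=\rho w_n/2$. As long as this holds, the numbers $X_n=(-1)^nx_n$ satisfy

$$X_{n+1}=(1-\alpha_n)(r_1X_n+r_2X_{n-1}),$$

where

$$r_1=\frac\rho2\Big(\frac1\tau+\theta\Big)-1-\theta,\qquad r_2=\theta\Big(\frac\rho2-1\Big).$$

By (19), $r_1,r_2>0$ and $r_1+r_2>1$. So the solution of this linear recursion with $X_0=X_1=1$ is positive and tends to infinity. A large enough multiple of it is at least $1$ for every $n$. That multiple gives an orbit of Algorithm 1 with $|x_n|\to\infty$.

For $\tau=1$, this shows that iteration (2) can diverge for every constant $\theta\in(0,1)$ and a suitable $\rho<4$. The values $\theta=0.75$ and $\rho=3.5$ used in [6, Example 4.2] satisfy (19). Corollary 3.4 gives convergence for these same values with any $\tau>4$.

In the next two examples we take $c_1\equiv0$, so that $S_n=0$, and we assume $0<\theta_n\le1$ and $t_n<\infty$. For $V(x)=(1-\nu)x$, the iteration is

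$$x_{n+1}=(1-\alpha_n\nu)\Big(x_n+\frac{v_n}{t_n}\Big),\qquad v_{n+1}=(t_n-1)(x_{n+1}-x_n).\tag{20}$$

For the values of $\nu$ used below, $1-\alpha_n\nu\ne0$. Since $\theta_n>0$, the recursion can then be solved backwards. We may thus prescribe $(x_{n_0},v_{n_0})$ at any index $n_0$ by choosing $x_0$ and $x_1$ suitably.

**Example 4.2** Suppose that $\sum\alpha_nt_n<\infty$. Take $H_1=\mathbb R$ and $\nu=1$, and put $\pi_n=x_n+v_n$. Then

$$y_n=(1-1/t_n)x_n+\pi_n/t_n,\qquad x_{n+1}=y_n-\alpha_ny_n,\qquad\pi_{n+1}=\pi_n-\alpha_nt_ny_n.$$

Hence $m_n=1+\max\{|x_n-1|,|\pi_n-1|\}$ satisfies $m_{n+1}\le(1+\alpha_nt_n)m_n$. Prescribe $x_{n_0}=\pi_{n_0}=1$ at a sufficiently large $n_0$. Then $m_n\le3/2$, and so $x_n\ge1/2$, for all $n\ge n_0$. Thus $x_n\not\to\bar x$.

**Example 4.3** Let $0<\gamma<1$, $\alpha_n\to0$, $\sum\alpha_nt_n=\infty$ and $k_n:=\alpha_nt_n^2\to k\in[\kappa(\gamma),\infty)$. Then $t_n\to\infty$ and $\sum1/t_n=\infty$. Regard $H_1=\mathbb C$ as a real plane, and put

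$$\omega=\sqrt{1-\gamma^2},\qquad\nu=\omega+\mathrm i\sqrt{2\omega(1-\omega)}.$$

We have $|1-\nu|=\gamma$, so $V$ is a $\gamma$-contraction. Also $\operatorname{Re}\nu/(\operatorname{Im}\nu)^2=\kappa(\gamma)$. Equation (20) takes the form

$$\binom{x_{n+1}}{v_{n+1}}=\left[I+\frac1{t_n}\begin{pmatrix}0&1\\-k\nu&-1\end{pmatrix}+O\Big(\frac{|k_n-k|}{t_n}+\frac1{t_n^2}\Big)\right]\binom{x_n}{v_n}.$$

The constant matrix has eigenvalues $s_\pm=-\frac12\pm\sqrt{\frac14-k\nu}$, with eigenvectors $(1,s_\pm)$. The formula $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$ shows that $\operatorname{Re}s_+$ has the sign of $k(\operatorname{Im}\nu)^2-\operatorname{Re}\nu$, which is the sign of $k-\kappa(\gamma)$. In particular, $\operatorname{Re}s_+\ge0$ and $\operatorname{Re}s_-\le-1$.

Write $(x_n,v_n)=a_n^+(1,s_+)+a_n^-(1,s_-)$. Then

$$|a_{n+1}^\pm-(1+s_\pm/t_n)a_n^\pm|\le\epsilon_n(|a_n^+|+|a_n^-|),\qquad\epsilon_n=O\Big(\frac{|k_n-k|}{t_n}+\frac1{t_n^2}\Big)=o(1/t_n).$$

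For large $n$, the inequality $|a_n^-|\le|a_n^+|/2$ implies

$$|a_{n+1}^+|\ge\Big(1+\frac{\operatorname{Re}s_+}{t_n}-2\epsilon_n\Big)|a_n^+|,\qquad|a_{n+1}^-|\le\Big(\frac12-\frac1{4t_n}+2\epsilon_n\Big)|a_n^+|\le\frac12|a_{n+1}^+|.$$

Prescribe $(a_{n_0}^+,a_{n_0}^-)=(1,0)$ at a large $n_0$. These estimates then hold for all $n\ge n_0$, and $|x_n|\ge|a_n^+|/2$. We conclude that:

* if $k>\kappa(\gamma)$, then $|x_n|\to\infty$;
* if $k=\kappa(\gamma)$ and $\sum(|k_n-k|/t_n+t_n^{-2})<\infty$, then $\liminf|x_n|>0$.

Together with Theorem 3.2, the examples give two exact statements.

**Corollary 4.4** *Assume (C1) and (C4). Let $e_n=0$, $0<\theta_n\le1$, $t_n<\infty$, $\tau_n=2t_n-1$, $0<\alpha_n<1$ and $\alpha_n\to0$.*

(i) *Suppose that $\alpha_nt_n^2\to k<\infty$. Algorithm 1 converges strongly to $\bar x$ for every problem satisfying the standing assumptions, every contraction and all starting points if and only if*

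$$\sum\alpha_nt_n=\infty\quad\text{and}\quad k\le\tfrac12.$$

(ii) *Let $\theta_n=n/(n+a)$ with $a>1$, and let $\alpha_n=b/(n+a)^2$ for large $n$, where $b>0$. Fix $\gamma\in(0,1)$. Algorithm 1 converges strongly to $\bar x$ for every such problem, every $\gamma$-contraction and all starting points if and only if*

$$b<\frac{(a-1)^2}{2\big(1-\sqrt{1-\gamma^2}\big)}.$$

*Proof* Condition (C3) holds by Lemma 2.2.

(i) We have $\kappa(\gamma)>1/2$ for all $\gamma<1$, and $\kappa(\gamma)\to1/2$ as $\gamma\to1$. Apply Theorem 3.2 for sufficiency, and Examples 4.2 and 4.3 for necessity.

(ii) The numbers $t_n^*=(n+a)/(a-1)$ satisfy $t_{n-1}^*=1+\theta_nt_n^*$. For fixed $n$, we have $\theta_{n+1}\cdots\theta_l\,t_l^*=O(l^{1-a})\to0$ as $l\to\infty$. Iterating the recursion therefore gives $t_n=t_n^*$. Thus $k_n=b/(a-1)^2$ for large $n$, $\sum\alpha_nt_n=\infty$ and $\sum t_n^{-2}<\infty$. Theorem 3.2 and the two conclusions of Example 4.3 finish the proof. □

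## 5 Conclusions

Evaluating the self-adaptive correction at a look-ahead point removes condition (3) from the strong convergence theorem of [6]. Every inertial sequence in $[0,\theta]$ with $\theta<1$ becomes admissible, and momentum of Nesterov type is admissible for suitably small viscosity weights. For positive inertial parameters such that $\alpha_nt_n^2$ has a finite limit, the condition $\sum\alpha_nt_n=\infty$ and the threshold $\kappa(\gamma)$ cannot be improved.

We have not treated sequences for which $\alpha_nt_n^2$ has no finite limit. The boundary case $k=\kappa(\gamma)$ is settled only under the summability condition in Example 4.3. The results concern convergence, and we make no claim about its rate.
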